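# FINITELY ADDITIVE MARTINGALE MEASURES IN CONTINUOUS TIME VIA THE CONSTRAINTS INDUCED BY SIMPLE TRADING

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Korf related the absence of free lunches in discrete time to finitely additive martingale measures. We correct their theorem, extend it to continuous time, and determine which price processes have such a measure. The market has a finite horizon and a bounded, nonnegative, càdlàg vector $Z$ of discounted prices. Trades occur at finitely many dates, which are either stopping times or constants. Solvency under such trading induces a portfolio constraint, described by an explicit predictable convex set $\Gamma$ of prices. An equivalent finitely additive martingale measure exists if and only if there is no sure gain and, for some strictly positive process $Y$, the process $YZ$ is a local martingale up to a loss of mass at points of $\Gamma$. There is no free lunch in the limit if and only if, in addition, $Y$ can be bounded away from zero. For semimartingale prices we identify the closure of the solvent simple wealth processes, and give a necessary and sufficient condition for it to contain all solvent wealth processes of continuous trading. When a countably additive equivalent martingale measure exists, the same condition decides whether the regular parts of the finitely additive measures give the classical prices of all bounded nonnegative claims.

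**Keywords:** arbitrage pricing, finitely additive measures, simple strategies, induced constraints, singular multipliers, semimartingale topology

**AMS Classification:** 91G15, 60G44, 60H05, 90C15

## 1. Introduction

Martingale pricing began, in the work of Harrison and Kreps [8], with an investor who rebalances finitely many times. The fundamental theorem of Delbaen and Schachermayer [6] concerns instead an investor who may use any stochastic integral that is bounded below. Section 7 of their paper returns to simple strategies. It shows that no free lunch with vanishing risk for such strategies forces a locally bounded price to be a semimartingale, but does not produce a martingale measure. For continuous prices the stronger condition of no free lunch with bounded risk does produce one; see also Delbaen [5].

King and Korf [17] treated pricing in finite discrete time as a stochastic program, with multipliers in the dual of $L^\infty$ as in Rockafellar and Wets [19]. Their main results equate *no free lunch in the limit* with the existence of an equivalent finitely additive martingale measure, and show that the writer's price is attained by a finitely additive measure. The first statement needs a correction: the measure must dominate a positive multiple of the underlying probability (Example 5.4). In finite discrete time, moreover, the existence question can be settled with countably additive measures. This is due to Dalang, Morton and Willinger [4] and, with the lower bound, to Rokhlin [21]. King and Korf proposed two further problems. One was continuous time with simple predictable strategies. The other was to interpret the singular multipliers through induced constraints.

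In continuous time, finite additivity cannot be avoided, and several abstract criteria are available. Rokhlin and Schachermayer [22] and Berti, Pratelli and Rigo [1] obtain finitely additive measures from boundedness properties of a space of gains. Imkeller and Perkowski [9] and Kardaras [14] obtain supermartingale deflators for general families of wealth processes. These criteria quantify over all strategies and do not identify the price processes that satisfy them.

Descriptions in terms of prices are known for general integrands, from Karatzas and Kardaras [11]; see also [13]. For simple strategies they are known when prices are continuous or short sales are forbidden, from Kardaras and Platen [15, 16]. Kardaras [14] showed that optimal wealth processes lie in the closure of the given family in the semimartingale topology, and left the intrinsic description of that closure to particular applications. We know of no such description for unrestricted simple trading with general jumps.

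This paper supplies one, and takes up both problems of King and Korf. Throughout, the horizon is finite and there are finitely many bounded, nonnegative, càdlàg prices $Z$. A simple trader who holds a portfolio at time $t$ has held it over an interval, and so must be solvent at every price that threatened during that interval. We compute the resulting set $\Gamma_t$ of prices. When trades occur at stopping times, it is read from the topological support, in time and space, of the compensator of the jumps.

The main result is Theorem 7.2. It says that an equivalent finitely additive martingale measure exists exactly when there is no sure gain and
$$YZ+\int\zeta\,da\quad\text{is a local martingale}$$
for some $Y>0$, some predictable increasing $a$ and some predictable $\zeta\in\Gamma$. No free lunch in the limit corresponds to $Y$ being bounded away from zero. The semimartingale property of $Z$ is a conclusion here, not an assumption. The link between free lunches and finitely additive measures is a known separation argument. What is new is the description through $\Gamma$ and its consequences.

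Section 2 states the writer's problems, and Section 3 constructs $\Gamma$. Section 4 identifies, for semimartingale prices, the closure of the solvent simple wealth processes. It also decides when simple trading approximates all solvent continuous trading. Section 5 treats the free lunch conditions. Section 6 shows that the singular multipliers act at points of $\Gamma$.

Section 7 contains the fundamental theorem, the pricing formulas and a test in terms of the characteristics of $Z$. Under the condition of Section 4 it extends Delbaen's theorem to prices with jumps. It ends with a one-stock market that has no free lunch in the limit and no countably additive martingale measure.

## 2. The Writer's Problems

Let $(\Xi,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. We use the general theory of processes as in [10]. Relations between processes hold up to evanescent sets, and a dot always denotes the Euclidean inner product.

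The discounted prices form an adapted càdlàg process $Z$. We assume throughout that, for some constant $\kappa$ and some $e\in\mathbb R^{J+1}_+$,
$$Z_t\in\mathbb R^{J+1}_+,\qquad |Z_t|\le\kappa,\qquad e\cdot Z_t=1. \tag{1}$$
The portfolio $e$ is the numeraire; in [17] it is $(1,0,\dots,0)$. Unbounded nonnegative prices $S$ take the form (1), with $e=(1,\dots,1)$, when measured in units of $\sum_jS^j$, provided this sum and its left limits are positive.

We treat two regimes together. With *flexible dates*, a permitted date is a stopping time with values in $[0,T]$. With *fixed dates*, it is a constant in $[0,T]$. A process is *simple* if it has the form
$$H=\sum_{k=0}^{n-1}h_k\mathbf 1_{(\tau_k,\tau_{k+1}]},$$
where $0=\tau_0\le\dots\le\tau_n=T$ are permitted dates and $h_k$ is bounded and $\mathcal F_{\tau_k}$-measurable. A subset of $\Xi\times(0,T]$ is *elementary* if its indicator is simple. In either regime the elementary sets form an algebra that generates the predictable $\sigma$-field.

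Let $\mathcal W$ be the linear space of wealth processes $X=x+\int H\,dZ$ with $x\in\mathbb R$ and $H$ simple. The self-financing *portfolio* of $X$ is
$$\theta:=H+(X_--H\cdot Z_-)\,e. \tag{2}$$
It is simple, and on $(0,T]$ it satisfies $X=\theta\cdot Z=x+\int\theta\,dZ$ and $X_-=\theta\cdot Z_-$. We call $X$ *solvent* if $X\ge0$, and put
$$\mathcal S:=\{X\in\mathcal W\mid X_0=1,\ X\ge0\}.$$
The model of [17] is the case in which $T$ is an integer and both $Z$ and the filtration are constant between integers.

For a random weight $f\ge0$, the writer's portfolio problem is
$$\text{Maximize } E\{fX_T\}\quad\text{subject to}\quad X\in\mathcal W,\ X_0=1,\ X_T\ge0. \tag{$\mathcal P_f$}$$
For a claim with total discounted payout $F\in L^\infty$, the writer's pricing problem is
$$\text{Minimize } X_0\quad\text{subject to}\quad X\in\mathcal W,\ X_T\ge F. \tag{$\mathcal P_{wp}$}$$
Its value is denoted by $p(F)$.

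For $F\in L^\infty_+$ we also consider the *price with vanishing shortfall* $p_0(F)$. It is the infimum of those $x>0$ for which there are $X^n\in\mathcal S$ with $(F-xX^n_T)^+\to0$ in probability.

## 3. Induced Constraints

Let $\nu(dt,dx)$ be the compensator of the jump measure of $Z$. It exists for every adapted càdlàg process, and we take a version carried by $\{|x|\le2\kappa,\ e\cdot x=0\}$. For $0<t\le T$ put
$$\Sigma_t:=\{x\mid \nu((r,t]\times O)>0\text{ for all }r\in[0,t)\text{ and all open }O\ni x\}.$$
This set is compact, and possibly empty.

Let $\mathbb D$ be the countable set consisting of $T$, the rationals in $[0,T]$, and the dates $s$ with $P(\Delta Z_s\ne0)>0$. For $r<s$ in $\mathbb D$, let $K_{r,s}$ be the closed convex hull of the supports of the conditional laws of $Z_u$ given $\mathcal F_r$, for $u\in\mathbb D\cap(r,s]$. By right continuity, $K_{r,s}$ is the smallest $\mathcal F_r$-measurable closed convex random set that almost surely contains $Z_u$ for all $u\in(r,s]$. Hence, off a null set, it decreases as $(r,s]$ shrinks.

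**Definition 3.1.** *The induced price set at time $t\in(0,T]$ is*
$$\Gamma_t:=\begin{cases}Z_{t-}+\operatorname{conv}(\{0\}\cup\Sigma_t)&\text{with flexible dates},\\[2pt] \bigcap\{K_{r,s}\mid r,s\in\mathbb D,\ r<t\le s\}&\text{with fixed dates}.\end{cases}$$
*The worst value of a portfolio $q\in\mathbb R^{J+1}$ is $\gamma_t(q):=\min\{q\cdot z\mid z\in\Gamma_t\}$.*

On the exceptional null set we put $\Gamma_t=\{Z_{t-}\}$. In both regimes the sets $\Gamma_t$ are convex, compact and uniformly bounded. They contain $Z_{t-}$ and lie in the hyperplane $\{e\cdot z=1\}$.

The *induced constraint* on a portfolio $\theta$ is $\gamma_t(\theta_t)\ge0$. The next lemma shows that it is necessary for solvency, and locally sufficient when strict.

**Lemma 3.2.** *Let $q\in\mathbb R^{J+1}$.*

(a) *The process $\gamma(q)$ is predictable.*

(b) *The set $\{\gamma(q)>0\}$ is covered by an increasing sequence of elementary sets on which $q\cdot Z\ge0$.*

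(c) *If $\theta$ is simple and $\theta\cdot Z\ge0$, then almost surely $\gamma_t(\theta_t)\ge0$ for all $t$. With fixed dates, finitely many deterministic dates outside $\mathbb D$ are excepted.*

**Proof.** We begin with flexible dates. By a finite covering argument, $\Sigma_t$ misses a compact set $W$ if and only if $\nu((r,t]\times W^n)=0$ for some $n$ and some rational $r<t$. Here $W^n$ is the open $1/n$-neighborhood of $W$. This is a predictable condition. For $\delta>0$, we have $\gamma_t(q)-q\cdot Z_{t-}>-\delta$ exactly when $\Sigma_t$ misses $\{|x|\le2\kappa,\ q\cdot x\le-\delta\}$. This proves (a).

For (b), fix rationals $r\in[0,T)$ and $\delta>0$, and put
$$\sigma:=\inf\{s\ge r\mid q\cdot Z_s<\delta\}\wedge T,\qquad U_t:=\sum_{r<s\le t\wedge\sigma}(q\cdot Z_s)^-.$$
The bounded process $U$ can jump only at $\sigma$, and only if $Z$ jumps there. Its compensator is therefore
$$\tilde U_t=\int_{(r,t\wedge\sigma]}\int\big(q\cdot(Z_{s-}+x)\big)^-\,\nu(ds,dx).$$
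Let $\tau:=\inf\{t\mid\tilde U_t>0\}$. The predictable set $[0,\tau]\cap\{\tilde U>0\}$ is the graph of a stopping time. That time is thus predictable, and has an announcing sequence $(\tau_n)$. With $\sigma_n:=r\vee(\sigma\wedge\tau\wedge\tau_n)$ we obtain
$$\{\tilde U=0\}\cap(r,\sigma]=\bigcup_n\,(r,\sigma_n].$$
Since $E\{U_{\sigma_n}\}=E\{\tilde U_{\sigma_n}\}=0$, we have $q\cdot Z\ge0$ on each $(r,\sigma_n]$.

As $r$, $\delta$ and $n$ vary, these countably many intervals cover $\{\gamma(q)>0\}$. Indeed, at a point of that set choose $\delta$ with $\gamma_t(q)>2\delta$. Then $\Sigma_t$ misses
$$W:=\{|x|\le2\kappa,\ q\cdot(Z_{t-}+x)\le\delta\}.$$
Choose a rational $r<t$ such that $\nu((r,t]\times W)=0$ and $|q\cdot(Z_s-Z_{t-})|\le\delta$ for $s\in[r,t)$. Then $\sigma\ge t$ and $\tilde U_t=0$, as required. Taking finite unions gives (b).

For (c), compensation shows that almost surely
$$\int_0^T\!\!\int\big(\theta_s\cdot(Z_{s-}+x)\big)^-\,\nu(ds,dx)=0.$$
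Fix such a path and a time $t$. Since $\theta$ is constant on some interval $(r,t]$, we have $\theta_t\cdot Z_{t-}\ge0$. Suppose $\theta_t\cdot(Z_{t-}+x)<0$ for some $x\in\Sigma_t$. Then the integrand is positive on a set $(r',t]\times O$ with $O\ni x$ open. This set has positive $\nu$-measure, a contradiction.

We turn to fixed dates. The compact sets defining $\Gamma_t$ are directed downward, so
$$\gamma_t(q)=\sup_{r<t\le s}\ \min_{z\in K_{r,s}}q\cdot z.$$
This gives (a). It also gives (b), by means of the sets $\{\min_{z\in K_{r,s}}q\cdot z>0\}\times(r,s]$.

For (c), let $\theta=h_k$ on $(\tau_k,\tau_{k+1}]$, and let $t$ belong to this interval. Unless $t=\tau_{k+1}\notin\mathbb D$, there are $r,s\in\mathbb D$ with $\tau_k\le r<t\le s\le\tau_{k+1}$. Minimality gives $K_{r,s}\subset\{z\mid h_k\cdot z\ge0\}$. □

As an illustration, take the Black–Scholes market with $e=(1,1)$. With flexible dates, $\Gamma_t=\{Z_t\}$. With fixed dates, $\Gamma_t$ is the whole simplex, and the induced constraint forbids borrowing and short sales.

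## 4. Limits of Simple Trading

In this section $Z$ is a semimartingale. No condition on arbitrage is imposed. Closures and limits of processes refer to the semimartingale topology [7]. It is metrizable, it is invariant under equivalent changes of measure, and it is stronger than uniform convergence in probability.

Write the canonical decomposition as $Z=Z_0+N+A^Z$, and put
$$G':=\sum_j\big(\operatorname{Var}(A^{Z,j})+\langle N^j\rangle\big),\qquad G:=\int\exp(-G')\,dG'\le1.$$
Let $m$ be the finite measure $P\otimes dG$ on the predictable sets. It does not charge any deterministic date outside $\mathbb D$. The characteristics of $Z$ have the form
$$A^Z=\int b\,dG,\qquad\langle N^c\rangle=\int c\,dG,\qquad\nu(dt,dx)=\nu_t(dx)\,dG_t.$$
Let $R_t$ be the range of the matrix $\Lambda_t:=b_tb_t^*+c_t+\int xx^*\,\nu_t(dx)$, and let $L_t:=R_t+\mathbb RZ_{t-}$. We choose versions for which $e\perp R_t$. The orthogonal projections $\Pi^R$ and $\Pi^L$ onto these spaces are predictable. The role of $\Pi^R$ in constrained stochastic integration was brought out by Czichowsky and Schweizer [3].

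We use three standard facts on vector stochastic integrals. A predictable process that is orthogonal to $R$ $m$-a.e. has integral zero. Uniformly bounded integrands that tend to zero in $m$-measure have integrals tending to zero. Finally, the space of integrals with respect to $Z$ is closed (Mémin [18]). The following converse to the second fact is also essentially known, cf. [3].

**Lemma 4.1.** *If $\int H^n\,dZ\to0$, then $\Pi^RH^n\to0$ in $m$-measure.*

**Proof.** Put $k^n:=\Pi^RH^n/(1\vee|\Pi^RH^n|)$, so that $\int k^n\,dZ\to0$. The quadratic variations of these integrals tend to zero in probability. They are dominated by the locally bounded process $\sum_j[Z^j]$. Hence their compensators
$$\int_0^Tk^n\cdot(\Lambda-bb^*)k^n\,dG$$
tend to zero in probability.

These compensators dominate $\langle\int k^n\,dN\rangle_T$. So $\int k^n\,dN\to0$, and therefore $\int k^n\cdot b\,dG\to0$. Integrating the sign of $k^n\cdot b$ gives $\int_0^T|k^n\cdot b|\,dG\to0$ in probability. Thus $k^n\cdot\Lambda k^n\to0$ in $m$-measure. Since $\Lambda$ is positive definite on $R$, the claim follows. □

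Let $\mathcal X$ be the set of nonnegative processes $X=1+\int H\,dZ$, with $H$ any $Z$-integrable predictable process. Their portfolios are again defined by (2). Put
$$\hat\Gamma_t:=\Gamma_t\cap L_t=\{z\in\Gamma_t\mid z-Z_{t-}\in R_t\}.$$
Then
$$\theta_t\cdot z=X_{t-}+\Pi^R_t\theta_t\cdot(z-Z_{t-}),\qquad z\in\hat\Gamma_t. \tag{3}$$
Up to $m$-null sets, this quantity depends only on $X$.

**Theorem 4.2.** *If $Z$ is a semimartingale satisfying (1), then in either regime*
$$\operatorname{cl}\mathcal S=\{X\in\mathcal X\mid\theta\cdot z\ge0\text{ for all }z\in\hat\Gamma,\ m\text{-a.e.}\}.$$

**Proof.** Let $X^n\in\mathcal S$ converge to $X$. Then $X\in\mathcal X$ by Mémin's theorem. Along a subsequence, $X^n_-\to X_-$ and, by Lemma 4.1, $\Pi^R\theta^n\to\Pi^R\theta$, both $m$-a.e. By Lemma 3.2(c), $\theta^n\cdot z\ge0$ on $\hat\Gamma$, $m$-a.e. This inequality passes to the limit by (3).

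Now let $X$ belong to the right side, and fix $\eta>0$. We approximate $X+2\eta$ in four steps.

*Step 1: rational portfolios.* Let $0<\varepsilon<\eta/\kappa$. We claim that at $m$-almost every point there is a rational vector $q$ with
$$\gamma(q)>0,\qquad|\Pi^L(q-\theta)|<\varepsilon. \tag{4}$$
Take a point where the constraint holds. Put $\theta':=\theta+\delta e$, where $0<\delta|e|<\varepsilon$. The compact convex set
$$\{(z-\Pi^Lz,\ \theta'\cdot z)\mid z\in\Gamma\}\subset L^\perp\times\mathbb R$$
misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $u\in L^\perp$ and $\lambda\ge0$ with $u\cdot z+\lambda\theta'\cdot z>0$ on $\Gamma$. Taking $z=Z_-$ shows that $\lambda>0$. Thus $\theta'+u/\lambda$ satisfies (4), and so do nearby rational vectors.

*Step 2: finitely many values.* Enumerate the rational vectors as $q_1,q_2,\dots$. Let $D_i$ be the predictable set where $q_i$ is the first to satisfy (4), and put $H^\varepsilon:=\sum_iq_i\mathbf 1_{D_i}$.

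Up to an $m$-null set, $H^\varepsilon-\theta$ is the sum of a process bounded by $\varepsilon$ and a process orthogonal to $R$. So $H^\varepsilon$ is integrable, and $\int H^\varepsilon dZ\to X-1$ as $\varepsilon\to0$. By dominated convergence, the integrals of $H^{\varepsilon,l}:=\sum_{i\le l}q_i\mathbf 1_{D_i}$ tend to that of $H^\varepsilon$ as $l\to\infty$. Since $Z_-\in L$, (4) also gives
$$q_i\cdot Z_-<X_-+\eta\quad\text{on }D_i. \tag{5}$$

*Step 3: simple integrands.* Call a simple process $H=\sum_kh_k\mathbf 1_{(\tau_k,\tau_{k+1}]}$ *good* if
$$H\cdot Z\ge0\qquad\text{and}\qquad h_k\cdot Z_{\tau_k}\le X_{\tau_k}+\eta\ \text{ for all }k.$$
We show that $H^{\varepsilon,l}$ is the $m$-a.e. limit of a uniformly bounded sequence of good processes.

For $i\le l$, let $(I_{i,n})_n$ be the covering of $\{\gamma(q_i)>0\}\supset D_i$ given by Lemma 3.2(b). Choose elementary sets $E_{i,n}$ with $m(E_{i,n}\triangle D_i)\to0$. For each $n$, the elementary sets
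$$E'_{i,n}:=(E_{i,n}\cap I_{i,n})\setminus\bigcup_{j<i}E_{j,n},\qquad i\le l,$$
are disjoint, and $m(E'_{i,n}\triangle D_i)\to0$. Hence $\bar H^n:=\sum_{i\le l}q_i\mathbf 1_{E'_{i,n}}$ satisfies $\bar H^n\cdot Z\ge0$. After passing to a subsequence, at $m$-almost every point it equals $H^{\varepsilon,l}$ for all large $n$.

Write $\bar H^n$ on dates $\tau_k$ that include the multiples of $T/n$. Replace its value $h_k$ by zero on the event $\{h_k\cdot Z_{\tau_k}>X_{\tau_k}+\eta\}$. The resulting process is good. If $t\in(\tau_k,\tau_{k+1}]$, then $t-T/n\le\tau_k<t$. So by (5), at almost every point of $D_i$ no replacement occurs for large $n$. This gives the required convergence.

By Step 2 and a diagonal argument, there are good processes $H^n$ with $\int H^n\,dZ\to X-1$.

*Step 4: solvency.* Put $V^n:=1+2\eta+\int H^n\,dZ$. Let $\rho_n$ be the first date $\tau_k$ of $H^n$ at which $V^n_{\tau_k}<X_{\tau_k}+\eta$, or $T$ if there is none. For $\tau_k<t\le\tau_{k+1}\le\rho_n$,
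$$V^n_t=h_k\cdot Z_t+(V^n_{\tau_k}-h_k\cdot Z_{\tau_k})\ge0.$$
So $V^n$ stopped at $\rho_n$ is solvent. It belongs to $\mathcal W$ in either regime, because stopping multiplies $h_k$ by an $\mathcal F_{\tau_k}$-measurable indicator.

Since $V^n\to X+2\eta$, we have $P(\rho_n<T)\to0$, and the stopped processes have the same limit. Therefore $(X+2\eta)/(1+2\eta)\in\operatorname{cl}\mathcal S$. Let $\eta\to0$. □

A continuous trader has to guard only against the prices in
$$\Gamma^0_t:=Z_{t-}+\operatorname{conv}(\{0\}\cup\operatorname{supp}\nu_t).$$
This gives the natural constraints of [11].

**Definition 4.3.** *The points of $\hat\Gamma_t\setminus\Gamma^0_t$ are called phantom prices. The market has no phantom prices if $\hat\Gamma\subset\Gamma^0$, $m$-a.e.*

**Theorem 4.4.** *For a semimartingale $Z$ satisfying (1), the following are equivalent.*

(a) *There are no phantom prices.*

(b) $\operatorname{cl}\mathcal S=\mathcal X$.

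(c) *$\operatorname{cl}\mathcal S$ contains every bounded element of $\mathcal X$.*

**Proof.** For $X\in\mathcal X$, compensation shows that $(\theta_t\cdot(Z_{t-}+x))^-$ has $\nu$-integral zero. Hence $\theta\cdot z\ge0$ on $\Gamma^0$, $m$-a.e. So (a) implies (b) by Theorem 4.2, and (b) clearly implies (c).

Assume (c). For a rational vector $q$ and a rational $\delta>0$, let $D$ be the predictable set where $q\cdot z\ge\delta$ for all $z\in\Gamma^0$. By compensation, $q\cdot Z\ge\delta$ on $D$. Let
$$\pi:=\mathbf 1_D\,\frac{q}{q\cdot Z_-},\qquad X:=\mathcal E\Big(\int\pi\,dZ\Big),$$
where $\mathcal E$ is the stochastic exponential. The process $\pi$ is bounded and $1+\pi\cdot\Delta Z>0$. Thus $X$ and $X_-$ are strictly positive, and $X$ is locally bounded. By stopping and (c), $X\in\operatorname{cl}\mathcal S$.

On $D$ the portfolio of $X$ is a positive multiple of $q$. Theorem 4.2 therefore gives $q\cdot z\ge0$ for all $z\in\hat\Gamma$, $m$-a.e. on $D$.

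All our sets lie in the hyperplane $\{e\cdot z=1\}$. So for any phantom price $z$ there are rational $q$ and $\delta>0$ with $q\cdot z<0$ and $q\cdot z'\ge\delta$ for all $z'\in\Gamma^0$. There are countably many pairs $(q,\delta)$, and (a) follows. □

With flexible dates, a sufficient condition for (a) is that $t\mapsto\Gamma^0_t$ be outer semicontinuous from the left, for some version of $\nu_t$. Indeed, each $x\in\Sigma_t$ is a limit of points $x_n\in\operatorname{supp}\nu_{s_n}$ with $t-1/n<s_n\le t$, and then $Z_{t-}+x\in\Gamma^0_t$. This covers continuous prices and finite discrete time. It also covers Itô semimartingales with jump kernel $k(Z_{t-},dx)$, provided $z\mapsto\{0\}\cup\operatorname{supp}k(z,\cdot)$ has closed graph.

## 5. No Free Lunch in the Limit

We now drop the assumption that $Z$ is a semimartingale. A sequence $X^n\in\mathcal W$ has *vanishing risk* if $X^n_0=0$ and $X^n_T\ge-\varepsilon_n$ for constants $\varepsilon_n\searrow0$.

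The market admits *no free lunch in the limit* (NFLIL) if $E\{X^n_T\}\to0$ for every such sequence. This is the condition of [17]. It admits *no free lunch with vanishing risk* (NFLVR) if $X^n_T\to0$ in probability for every such sequence. Both conditions refer only to simple strategies of the given regime.

Each can be expressed through the inequality
$$E\{fX_T\}\le X_0\quad\text{for all }X\in\mathcal W\text{ with }X_T\ge0. \tag{6}$$

**Lemma 5.1.** (a) *NFLIL holds if and only if $\mathcal P_1$ is bounded, and if and only if (6) holds for some constant $f>0$.*

(b) *NFLVR holds if and only if the feasible terminal wealths in $\mathcal P_1$ are bounded in probability, and if and only if (6) holds for some random variable $f>0$.*

**Proof.** If $X^n$ is feasible and $\varepsilon_n\searrow0$, then $\varepsilon_n(X^n-1)$ has vanishing risk. So NFLIL implies that $\mathcal P_1$ is bounded, and NFLVR implies boundedness in probability.

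In the first case $\sup\mathcal P_f\le1$ for some constant $f>0$. In the second case the same holds for some random $f>0$. This is Yan's theorem [23]: a convex subset of $L^1_+$ that is bounded in probability has bounded expectations under some equivalent probability.

By scaling, $\sup\mathcal P_f\le1$ gives (6) when $X_0>0$. If $X_0\le0\le X_T$, apply this to $X-X_0+\varepsilon$ and let $\varepsilon\to0$. We get $X_T=X_0=0$, so (6) holds in this case too.

Finally, (6) gives $E\{f(X^n_T+\varepsilon_n)\}\le\varepsilon_n$ for every sequence with vanishing risk. This implies NFLVR if $f>0$, and NFLIL if $f$ is a positive constant. □

**Definition 5.2.** *The market admits no sure gain (NSG) if, for all permitted dates $\sigma\le\tau$, all $q\in\mathbb R^{J+1}$ and all $B\in\mathcal F_\sigma$,*
$$q\cdot Z_\tau\ge0\ \text{a.s. on }B\quad\Longrightarrow\quad q\cdot Z_\sigma\ge0\ \text{a.s. on }B.$$

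Equivalently, $Z_\sigma$ lies in the convex hull of the conditional support of $Z_\tau$ given $\mathcal F_\sigma$. For each pair of dates this is the absence of instantaneous profit studied by Carassus and Lépinette [2].

**Lemma 5.3.** *If (6) holds for some $f>0$, then NSG holds. Under NSG, every $X\in\mathcal W$ with $X_T\ge0$ is solvent.*

**Proof.** If NSG fails, then $q\cdot Z_\sigma<0\le q\cdot Z_\tau$ on some non-null $B\in\mathcal F_\sigma$. The gain of $q\mathbf 1_B\mathbf 1_{(\sigma,\tau]}$ then violates (6).

Assume NSG. Since $Z\ge0$, the defining implication extends to bounded $\mathcal F_\sigma$-measurable $q$, by approximating each coordinate from above with finitely valued variables. Given $t$, insert it among the trading dates of $X$. Backward induction over these dates gives $X_t\ge0$ almost surely. Right continuity completes the proof. □

**Example 5.4.** Theorem 7.2 of [17] asserts that an equivalent finitely additive martingale measure implies NFLIL. The following version of [22, Example 2] shows that it does not.

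Let $T=2$, $J=1$, $Z^0=1$ and $Z^1_0=Z^1_1=1$. At time 1 an integer $n\ge1$ is revealed with probability $2^{-n}$. Then $Z^1_2$ equals $2$ or $1-2^{-n}$ with equal probabilities. Giving the upward move conditional probability $1/(2^n+1)$ defines an equivalent martingale measure. However, holding $2^n/k$ shares on $\{n\le k\}$ loses at most $1/k$, while the expected gain tends to $1/2$ as $k\to\infty$.

## 6. Martingale Measures

We identify finitely additive probabilities $Q\ll P$ with positive linear functionals $E_Q$ on $L^\infty$ such that $E_Q\{1\}=1$. By the Yosida–Hewitt theorem [24], there is a largest countably additive measure below $Q$, called its *regular part*. We write $y^Q$ for its density. The remainder of $Q$ is carried by sets of arbitrarily small probability. Hence $Q$ has the same null sets as $P$ if and only if $y^Q>0$.

**Definition 6.1.** *A finitely additive probability $Q\ll P$ is a martingale measure if $E_Q\{X_T\}=X_0$ for all $X\in\mathcal W$. The set of these measures is denoted by $\mathcal Q$.*

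In discrete time this is the definition of [17]. Our aim is to replace $Q$ by ordinary stochastic processes.

**Definition 6.2.** *A dual triple $(Y,a,\zeta)$ consists of*

- *an adapted càdlàg process $Y\ge0$ with $Y_0\le1$,*
- *a predictable, càdlàg, nondecreasing process $a$ with $a_0=0$,*
- *a predictable process $\zeta$ with $\zeta_t\in\Gamma_t$,*

*such that $M:=YZ+\int\zeta\,da$ is a local martingale.*

Multiplying by $e$ shows that $Y+a$ is a local martingale. So the density $Y$ loses the mass $da_t$ at time $t$, and this mass is valued at the price $\zeta_t$. The measure $\zeta\,da$ is the multiplier of the induced constraint.

**Theorem 6.3.** *Let $Y\ge0$ be adapted and càdlàg, with $Y_0\le1$. Then $YX$ is a supermartingale for every solvent $X\in\mathcal W$ if and only if $Y$ is the first component of a dual triple.*

**Proof.** Summing over the trading intervals shows that, for $X\in\mathcal W$ with portfolio $\theta$,
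$$YX=Y_0X_0+\int\theta\,d(YZ). \tag{7}$$

Let $(Y,a,\zeta)$ be a dual triple and let $X$ be solvent. By (7),
$$YX+\int\theta\cdot\zeta\,da=Y_0X_0+\int\theta\,dM.$$
By Lemma 3.2(c), $\theta\cdot\zeta\ge0$ except possibly at finitely many deterministic dates $s\notin\mathbb D$. At such a date $Z_s=Z_{s-}$ almost surely, and so
$$\Delta M_s-(e\cdot\Delta M_s)Z_{s-}=(\zeta_s-Z_{s-})\Delta a_s.$$
The left side is the jump at $s$ of a local martingale, and the right side is $\mathcal F_{s-}$-measurable. Both therefore vanish, and $\theta_s\cdot\zeta_s\,\Delta a_s=X_{s-}\Delta a_s\ge0$.

Thus $\int\theta\cdot\zeta\,da$ is nondecreasing. The process $YX$ is then a nonnegative local supermartingale, hence a supermartingale.

Conversely, assume the supermartingale property. Applied to buy-and-hold strategies, it shows that each $YZ^j$ is a supermartingale. The Doob–Meyer theorem gives $YZ=M-A$, where $M$ is a local martingale and the components of $A$ are predictable, nondecreasing and null at zero. By (7) and uniqueness of this decomposition,
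$$\int\theta\cdot dA\ \text{ is nondecreasing for the portfolio $\theta$ of every solvent }X\in\mathcal W. \tag{8}$$
Write $A=\int\alpha\,d\bar A$, where $\bar A:=\sum_jA^j$ and $\alpha$ is predictable with values in the unit simplex. In the rest of the proof, "a.e." refers to $P\otimes d\bar A$.

Suppose that $q\cdot Z\ge0$ on an elementary set. That set is a finite union of pieces $I$ with $\mathbf 1_I=\mathbf 1_B\mathbf 1_{(\sigma,\tau]}$, where $\sigma\le\tau$ are permitted dates, $B\in\mathcal F_\sigma$, and $\sigma<\tau$ on $B$. For $\varepsilon>0$ put $q':=q+\varepsilon e$. Right continuity gives $q'\cdot Z_\sigma\ge\varepsilon$ on $B$. Hence
$$H:=\mathbf 1_I\,\frac{q'}{q'\cdot Z_\sigma}$$
is simple. The process $1+\int H\,dZ$ is solvent, and its portfolio equals $H$ on $I$. By (8), $q'\cdot\alpha\ge0$ a.e. on $I$.

Let $\varepsilon\to0$ and use Lemma 3.2(b). Outside one predictable null set we obtain
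$$\gamma(q)>0\ \Longrightarrow\ q\cdot\alpha\ge0\qquad\text{for all rational }q. \tag{9}$$

Where (9) holds, $\alpha$ lies in the closed convex cone $\mathbb R_+\Gamma$. Otherwise separation would give $q$ with $q\cdot\alpha<0\le\gamma(q)$. Adding a small multiple of $e$ and passing to a nearby rational vector would then contradict (9).

So where (9) holds we have $e\cdot\alpha>0$ and $\zeta:=\alpha/(e\cdot\alpha)\in\Gamma$. Elsewhere put $\zeta:=Z_-$. With $a:=e\cdot A$ we get $A=\int\zeta\,da$. □

The next lemma uses the supermartingale that Karatzas and Žitković [12] associate with a finitely additive measure.

**Lemma 6.4.** *For every $Q\in\mathcal Q$ there is a dual triple with $Y_T=y^Q$.*

**Proof.** Let $y_t$ be the density of the regular part of the restriction of $Q$ to $\mathcal F_t$. Let $X\in\mathcal W$ be solvent, let $s<t$, and let $B\in\mathcal F_s$. Choose $\mathcal F_s$-measurable sets $B_n\subset B$ with $P(B\setminus B_n)\to0$ that carry no singular mass of $Q|_{\mathcal F_s}$. Then
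$$E\{\mathbf 1_{B_n}y_tX_t\}\le E_Q\{\mathbf 1_{B_n}X_t\}=E_Q\{\mathbf 1_{B_n}X_s\}=E\{\mathbf 1_{B_n}y_sX_s\}.$$
So $yX$ is a supermartingale. In particular $y$ is one.

For $t<T$ let $Y_t$ be the right limit of $y$ along the rationals, and let $Y_T:=y_T=y^Q$. Then $Y$ is adapted and càdlàg, and $Y_0\le y_0=1$. The process $YX$ is the right-continuous regularization of $yX$, so it is a supermartingale. Apply Theorem 6.3. □

## 7. The Fundamental Theorem of Asset Pricing

We now combine the preceding results. The equivalence of (a) and (b) in the first lemma is a form of [22, Corollary 1].

**Lemma 7.1.** *Let $f\ge0$ be a random variable. Statements (a) and (b) below are equivalent. Under NSG they are also equivalent to (c).*

(a) *Inequality (6) holds.*

(b) *There is $Q\in\mathcal Q$ with $y^Q\ge f$.*

(c) *There is a dual triple with $Y_T\ge f$.*

**Proof.** Under (a) we have $E\{f\}\le1$. The formula $\ell(X_T):=X_0-E\{fX_T\}$ defines a positive linear functional on $\{X_T\mid X\in\mathcal W\}$; it is well defined by (6) applied to $\pm X$. This subspace of $L^\infty$ contains the constants, so $\ell$ has a positive linear extension to $L^\infty$. Then $E_Q\{F\}:=\ell(F)+E\{fF\}$ satisfies (b).

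Conversely, (b) gives $E\{fX_T\}\le E_Q\{X_T\}=X_0$ whenever $X_T\ge0$. Lemma 6.4 shows that (b) implies (c). Under NSG, (c) implies (a) by Lemma 5.3 and Theorem 6.3. □

**Theorem 7.2.** *Let $Z$ be any adapted càdlàg process satisfying (1), and let trading take place in either regime.*

(i) *The following are equivalent.*

- (a) *The market admits no free lunch in the limit.*
- (b) *There is a finitely additive martingale measure with $Q\ge\delta P$ for some constant $\delta>0$.*
- (c) *There is no sure gain, and there is a dual triple with $Y_T\ge\delta$ for some constant $\delta>0$.*

(ii) *The following are equivalent.*

- (a) *The market admits no free lunch with vanishing risk.*
- (b) *There is an equivalent finitely additive martingale measure.*
- (c) *There is no sure gain, and there is a dual triple with $Y_T>0$.*

*Each of these conditions implies that $Z$ is a semimartingale.*

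**Proof.** By Lemma 5.1, condition (a) says that (6) holds for some $f>0$, which is constant in case (i). By Lemma 5.3 this implies NSG. The equivalences now follow from Lemma 7.1.

If $Y_T>0$, almost every path of the nonnegative supermartingale $Y$ is bounded away from zero. Hence $Z=(YZ)/Y$ is a semimartingale. □

NSG cannot be omitted from (c). Let $Z^0=1$, and let $Z^1$ be a three-dimensional Bessel process started at 1, stopped at 2, and run with the clock $t/(T-t)$. Then $(1/Z^1,0,Z_-)$ is a dual triple, although $Z^1_T=2$ almost surely.

We turn to prices. Let $\mathcal M$ be the set of countably additive equivalent martingale measures for $Z$. Part (a) of the next theorem is the attainment formula of [17], whose extension needs only the Hahn–Banach theorem. Parts (b) and (c) determine what the regular parts price.

**Theorem 7.3.** *Assume (1) and NSG, in either regime.*

(a) *For $F\in L^\infty$, $\ p(F)=\max\{E_Q\{F\}\mid Q\in\mathcal Q\}$.*

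(b) *For $F\in L^\infty_+$,*
$$p_0(F)=\sup_{Q\in\mathcal Q}E\{y^QF\}=\sup\{E\{Y_TF\}\mid(Y,a,\zeta)\text{ is a dual triple}\}.$$

(c) *Suppose $\mathcal M\ne\emptyset$. Then $p_0(F)=\sup_{\tilde P\in\mathcal M}E_{\tilde P}\{F\}$ for all $F\in L^\infty_+$ if and only if there are no phantom prices.*

**Proof.** (a) The functional $p$ is sublinear, and Lemma 5.3 gives $\operatorname{ess\,inf}F\le p(F)\le\operatorname{ess\,sup}F$. Every $Q\in\mathcal Q$ satisfies $E_Q\le p$. By the Hahn–Banach theorem, some linear functional below $p$ agrees with $p$ at the given $F$. This functional is positive. Since $p(\pm X_T)\le\pm X_0$, it takes the value $X_0$ at $X_T$ for each $X\in\mathcal W$. So it belongs to $\mathcal Q$.

(b) The two suprema agree by Lemma 7.1. If $(F-xX^n_T)^+\to0$ in probability with $X^n\in\mathcal S$, then every dual triple satisfies
$$E\{Y_TF\}\le x+E\{Y_T(F-xX^n_T)^+\}\to x.$$
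So the suprema are at most $p_0(F)$.

If $0<x<p_0(F)$, then $F$ lies outside the $L^1$-closure of the convex set $\{xX_T\mid X\in\mathcal S\}-L^1_+$. Separation gives a nonzero $f\in L^\infty_+$ with
$$E\{fF\}>x\sup_{X\in\mathcal S}E\{fX_T\}.$$
Normalize this supremum to be 1. Then (6) holds, by Lemma 5.3 and scaling of $X+\varepsilon$. Lemma 7.1 gives a dual triple with $E\{Y_TF\}\ge E\{fF\}>x$.

(c) Since $\mathcal M\subset\mathcal Q$, part (b) shows that $p_0(F)$ is at least the supremum over $\mathcal M$. If $x$ exceeds that supremum, the superhedging theorem [6, Section 5] gives $X\in\mathcal X$ with $xX_T\ge F$. When there are no phantom prices, Theorem 4.4 then gives $p_0(F)\le x$.

Conversely, assume that the two prices agree, and let $X\in\mathcal X$ be bounded. It is a martingale under every measure in $\mathcal M$, so $p_0(X_T)=1$. A diagonal argument gives $X^n\in\mathcal S$ with $(X_T-X^n_T)^+\to0$ in probability. Fix $\tilde P\in\mathcal M$. Both $X_T$ and $X^n_T$ have $\tilde P$-mean one, so
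$$E_{\tilde P}|X_T-X^n_T|=2E_{\tilde P}\{(X_T-X^n_T)^+\}\to0.$$
By Burkholder's weak-type inequality for martingale transforms, $L^1$-convergence of martingales implies convergence in the semimartingale topology. So $X\in\operatorname{cl}\mathcal S$, and Theorem 4.4 applies. □

Once the induced constraints are known, the results of Karatzas and Kardaras turn Theorem 7.2(ii) into a test on the characteristics. For a semimartingale $Z$, put
$$C_t:=\{\pi\mid1+\pi\cdot(z-Z_{t-})\ge0\text{ for all }z\in\hat\Gamma_t\},$$
$$g_t(\pi):=\pi\cdot b_t-\tfrac12\pi\cdot c_t\pi+\int\big(\log(1+\pi\cdot x)-\pi\cdot x\big)\,\nu_t(dx),$$
where the logarithm is $-\infty$ on $(-\infty,0]$.

**Corollary 7.4.** *Under (1), an equivalent finitely additive martingale measure exists if and only if NSG holds, $Z$ is a semimartingale, and some $Z$-integrable predictable process maximizes $g$ over $C$, $m$-a.e.*

**Proof.** We use the following case of the two main theorems of [11], numbered 2.15 and 3.12 in the arXiv version. Let $C$ be predictable, closed and convex, with $R^\perp\subset C$, and let $Z$ have bounded jumps. Consider the variables $\mathcal E(\int\pi\,dZ)_T$, where $\pi$ is integrable, $\pi\in C$ and $\pi\cdot\Delta Z>-1$. They are bounded in probability if and only if $g$ has an integrable predictable maximizer over $C$. (The convention of [11] that jumps exceed $-1$ is met by scaling $Z$.)

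Our $C$ has the required properties. It is predictable because intersections and polars preserve measurability [20, Chapter 14].

By Theorem 7.2 and Lemmas 5.1 and 5.3, the measure exists exactly when NSG holds and the terminal values of $\mathcal S$ are bounded in probability. In that case $Z$ is a semimartingale.

For a semimartingale $Z$, we may replace $\mathcal S$ in this condition by $\operatorname{cl}\mathcal S$. Passing from $X$ to $(1+X)/2$, we may further restrict to those elements for which $X$ and $X_-$ are strictly positive. By Theorem 4.2 and (3), these are exactly the exponentials above. □

For continuous prices and flexible dates, the next result is the theorem of Delbaen [5]; see also [6, Section 7].

**Corollary 7.5.** *Let $Z$ be a semimartingale satisfying (1), with no phantom prices. Then $\mathcal M\ne\emptyset$ if and only if there is no sequence $X^n\in\mathcal S$ such that $\liminf_nX^n_T\ge1$ almost surely, with strict inequality on a set of positive probability.*

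**Proof.** If $\mathcal M\ne\emptyset$, Fatou's lemma excludes such a sequence.

Suppose $\mathcal M=\emptyset$. The main theorem of [6] gives a nonzero $F\in L^\infty_+$ and stochastic integrals $V^n$, each bounded below, with $V^n_T\ge F-1/n$. If $V^n\ge-1$ for all $n$, then $1+V^n$ is a sequence of the stated kind in $\mathcal X$.

Otherwise $P(V^n_t<-1)>0$ for some $n$ and $t$. Following $V^n$ after $t$ on that event gives an integral that is bounded below and has a nonnegative, nonzero terminal value. After scaling it and adding 1, we obtain a constant sequence of the stated kind in $\mathcal X$.

In both cases, Theorem 4.4 and the Borel–Cantelli lemma replace the sequence by one in $\mathcal S$. □

The last example shows that phantom prices occur even with flexible dates, and that they can make finite additivity indispensable.

**Example 7.6.** Let $T=1$, $J=1$ and $Z^0=1$, with flexible dates. Write $|\cdot|$ for Lebesgue measure. Let $\mathcal N\subset[0,1]$ be closed and nowhere dense, with $|\mathcal N\cap[0,t]|>0$ for all $t>0$. Let $\tau$ be a random time with
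$$P(\tau>t)=\exp\big(-\big|[0,t]\setminus\mathcal N\big|\big),\qquad0\le t\le1.$$
In the completed filtration generated by $\mathbf 1_{\{\tau\le t\}}$, put
$$Z^1_t:=1+t\wedge\tau-\mathbf 1_{\{\tau\le t\}}.$$
The asset earns a constant premium until a default, which cannot occur during $\mathcal N$.

We first check NSG. In this filtration every stopping time $\sigma$ satisfies $\sigma\wedge\tau=s\wedge\tau$ for a constant $s$, and $\{\tau>s\}$ is an atom of $\mathcal F_\sigma$. After default the price is constant. On $\{\tau>s\}$ and for $s'>s$, the increment $Z^1_{s'}-Z^1_s$ takes both signs with positive probability. So NSG holds.

The complement of $\mathcal N$ has positive measure in every interval. Hence $\zeta_t:=Z_{t-}-(0,1)\mathbf 1_{\{t\le\tau\}}$ belongs to $\Gamma_t$, even for $t\in\mathcal N$. Put
$$Y_t:=\exp\big(-\big|\mathcal N\cap[0,t\wedge\tau]\big|\big),\qquad a:=1-Y.$$
Then
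$$d(YZ)+\zeta\,da=(0,1)\,Y\big(\mathbf 1_{\{t\le\tau,\ t\notin\mathcal N\}}\,dt-d\mathbf 1_{\{\tau\le t\}}\big),$$
which is the differential of a martingale. Since $Y\ge\exp(-1)$, Theorem 7.2 gives NFLIL.

This can also be checked directly. Before default, a strategy for $X\in\mathcal S$ holds a deterministic step function $h$ of shares, and its wealth is $w(t)=1+\int_0^th$. Solvency at $\tau$ forces $h\le w$ on a dense set, hence at all but finitely many points. So $w(t)\le\exp(t)$, and
$$E\{X_1\}\le w(1)+\int_0^1(w-h)\,dt=1+\int_0^1w\,dt\le\exp(1).$$

On the other hand,
$$\int_0^t\mathbf 1_{\mathcal N}\,dZ^1=\big|\mathcal N\cap[0,t\wedge\tau]\big|.$$
This process is nondecreasing, and it is almost surely positive at $t=1$. So there is no countably additive martingale measure, not even an absolutely continuous one. In particular, boundedness in probability of solvent terminal wealth does not pass from simple strategies to general integrands.

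The singular multipliers thus have a concrete meaning. The regular part of a pricing measure loses mass predictably only at prices against which a simple trader is forced to stay solvent. In Example 7.6 these are defaults that cannot happen but cannot be traded around. A dual triple does not describe the whole singular part of $Q$, and we have not obtained a formula for the exact price $p(F)$ in terms of countably additive objects. That question remains open here, as does the case of unbounded prices of both signs.

## References

[1] P. Berti, L. Pratelli and P. Rigo. Finitely additive equivalent martingale measures. *Journal of Theoretical Probability*, 26:46–57, 2013.

[2] L. Carassus and E. Lépinette. Pricing without no-arbitrage condition in discrete time. *Journal of Mathematical Analysis and Applications*, 505:125441, 2022.

[3] C. Czichowsky and M. Schweizer. Closedness in the semimartingale topology for spaces of stochastic integrals with constrained integrands. *Séminaire de Probabilités XLIII*, 413–436, 2011.

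[4] R.C. Dalang, A. Morton and W. Willinger. Equivalent martingale measures and no-arbitrage in stochastic securities market models. *Stochastics and Stochastics Reports*, 29:185–201, 1990.

[5] F. Delbaen. Representing martingale measures when asset prices are continuous and bounded. *Mathematical Finance*, 2:107–130, 1992.

[6] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Mathematische Annalen*, 300:463–520, 1994.

[7] M. Émery. Une topologie sur l'espace des semimartingales. *Séminaire de Probabilités XIII*, 260–280, 1979.

[8] J.M. Harrison and D.M. Kreps. Martingales and arbitrage in multiperiod securities markets. *Journal of Economic Theory*, 20:381–408, 1979.

[9] P. Imkeller and N. Perkowski. The existence of dominating local martingale measures. *Finance and Stochastics*, 19:685–717, 2015.

[10] J. Jacod and A.N. Shiryaev. *Limit Theorems for Stochastic Processes.* Second edition, Springer, 2003.

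[11] I. Karatzas and C. Kardaras. The numéraire portfolio in semimartingale financial models. *Finance and Stochastics*, 11:447–493, 2007. arXiv:0803.1877.

[12] I. Karatzas and G. Žitković. Optimal consumption from investment and random endowment in incomplete semimartingale markets. *The Annals of Probability*, 31:1821–1858, 2003.

[13] C. Kardaras. Finitely additive probabilities and the fundamental theorem of asset pricing. In *Contemporary Quantitative Finance*, 19–34. Springer, 2010.

[14] C. Kardaras. On the closure in the Emery topology of semimartingale wealth-process sets. *The Annals of Applied Probability*, 23:1355–1376, 2013.

[15] C. Kardaras and E. Platen. On the semimartingale property of discounted asset-price processes. *Stochastic Processes and their Applications*, 121:2678–2691, 2011.

[16] C. Kardaras and E. Platen. Multiplicative approximation of wealth processes involving no-short-sales strategies via simple trading. *Mathematical Finance*, 23:579–590, 2013.

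[17] A. King and L. Korf. Martingale pricing measures in incomplete markets via stochastic programming duality in the dual of $L^\infty$. Preprint, September 2001.

[18] J. Mémin. Espaces de semi martingales et changement de probabilité. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 52:9–39, 1980.

[19] R.T. Rockafellar and R.J-B Wets. Stochastic convex programming: singular multipliers and extended duality, singular multipliers and duality. *Pacific Journal of Mathematics*, 62:507–522, 1976.

[20] R.T. Rockafellar and R.J-B Wets. *Variational Analysis.* Springer, 1998.

[21] D.B. Rokhlin. Lower bounds of martingale measure densities in the Dalang–Morton–Willinger theorem. arXiv:0804.1761, 2008.

[22] D.B. Rokhlin and W. Schachermayer. A note on lower bounds of martingale measure densities. *Illinois Journal of Mathematics*, 50:815–824, 2006.

[23] J.-A. Yan. Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. *Séminaire de Probabilités XIV*, 220–222, 1980.

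[24] K. Yosida and E. Hewitt. Finitely additive measures. *Transactions of the American Mathematical Society*, 72:46–66, 1952.
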